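\documentclass[11pt]{amsart}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[margin=1.08in]{geometry}

\newcommand\set[2]{\left\{ {#1} \ : \ {#2} \right\}}
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\vol{\mathrm{vol}}
\newcommand\x{\mathbf{x}}
\newcommand\y{\mathbf{y}}
\newcommand\z{\mathbf{z}}
\newcommand\e{\mathbf{e}}
\newcommand\1{\mathbf{1}}
\newcommand\eps{\varepsilon}
\newcommand\dd{\,\mathrm{d}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}

\title[Volumes of derivative cones]{On the volume of derivative cones of polyhedral cones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{polyhedral cones, hyperbolic polynomials, derivative cones, volume,
barrier method, log-concavity, Bessel moments}
\subjclass[2020]{52A38, 52A23, 90C22, 26C10}

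\begin{document}

\begin{abstract}
    The derivative cones of a polyhedral cone form a chain of spectrahedral
    relaxations. We ask how much volume they add. For $n$-dimensional cones with
    $d$ facets we determine the asymptotics of the worst case for the $i$-th
    derivative cone whenever $n \to \infty$ and $i = o(d)$. In particular, every
    polyhedral cone fills almost all of its derivative cones of order
    $o(\sqrt{\log n})$, this threshold is optimal, and the orthant is not the worst
    case. We also prove a sharp converse to the barrier bound for the largest root
    of the $i$-th derivative of a real-rooted polynomial. It yields the exponential
    growth rate of the volume for the orthant when $i$ is proportional to $n$. The
    volume of the first derivative cone of the orthant is a Bessel moment.
\end{abstract}

\maketitle

\section{Introduction}

Let $P = \set{\x \in \R^n}{\ell_j(\x) \ge 0 \text{ for } j \in [d]}$ be a pointed,
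full-dimensional polyhedral cone. Fix an interior point $\e$ and scale the linear
forms so that $\ell_j(\e) = 1$. The product $p = \ell_1 \cdots \ell_d$ is
\emph{hyperbolic} with respect to $\e$, meaning that $t \mapsto p(\x + t\e)$ is
real-rooted for all $\x$. Its derivatives in direction $\e$, the \emph{polars} of
$p$, inherit this property. For $1 \le i \le d-2$, the $i$-th \emph{derivative
cone}
\[
    P^{(i)} \ = \ \set{\x \in \R^n}{\tfrac{\partial^i}{\partial t^i}\, p(\x + t\e)
    \text{ has no root } t > 0}
\]
is the hyperbolicity cone of the $i$-th polar. By G\r{a}rding~\cite{garding} these
cones are convex, and they form the chain of relaxations $P \subseteq P^{(1)}
\subseteq \cdots \subseteq P^{(d-2)}$ studied by Renegar~\cite{renegar}.

Much is known about how to represent these relaxations. Sanyal~\cite{sanyal}
described $P^{(1)}$ by a linear matrix inequality of size $d-1$.
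Br\"and\'en~\cite{branden} showed that every $P^{(i)}$ is spectrahedral, and
Kummer~\cite{kummer} extended this to the derivative cones of the positive
semidefinite cone. Saunderson and Parrilo~\cite{sp} found semidefinite lifts of
polynomial size. Here we ask how good the relaxations are. The motivating example
of~\cite{sanyal} shows a tetrahedron that swells to the elliptope and almost doubles
its volume. What happens for other polytopes and for higher derivatives?

There is a canonical way to measure this. The last nonconstant polar of $p$ is a
multiple of the linear form $T = \ell_1 + \cdots + \ell_d$, which is positive on
$P^{(i)} \setminus \{0\}$. We define
\[
    \rho_i(P,\e) \ = \ \frac{\vol\,(P^{(i)} \cap \{T \le 1\})}{\vol\,(P \cap \{T \le 1\})}.
\]
This is also the ratio of the volumes of the two slices at $T = d$. The slice of $P$
is a polytope with analytic center $\e$, and every polytope arises in this way. Let
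$\rho_i(n,d)$ be the supremum of $\rho_i(P,\e)$ over all $n$-dimensional cones $P$,
given by their $d \ge n$ facets, and all $\e$. Thus $\rho_i(n,n)$ is the value for
the orthant. Our main result determines the worst case.

\begin{thm}\label{thm:main}
    If $n \to \infty$ and $d/i \to \infty$, then
    \[
        \log \rho_i(n,d) \ = \ (1+o(1))\,
        \frac{i\,n\,d}{\bigl(d + n\sqrt{\log(d/i)}\,\bigr)^2}.
    \]
    The upper bound also holds if some of the $d$ inequalities are redundant.
\end{thm}

No other relation among the parameters is assumed; for instance, $i$ may be fixed.
By the inequality of arithmetic and geometric means, the fraction is at most
$i/(4\sqrt{\log(n/i)})$. For $i = o(n)$ it is asymptotic to this value when $d \sim
n\sqrt{\log(n/i)}$. This gives a statement in which the number of facets does not
appear.

\begin{cor}\label{cor:main}
    For $i = o(n)$,
    \[
        \sup_{d \ge n}\, \log \rho_i(n,d) \ \sim \ \frac{i}{4\sqrt{\log(n/i)}},
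        \qquad\text{whereas}\qquad
        \log \rho_i(n,n) \ \sim \ \frac{i}{\log(n/i)}.
    \]
    In particular, $\rho_i(P,\e) \to 1$ uniformly in $P$ and $\e$ if and only if
    $i = o(\sqrt{\log n})$.
\end{cor}

So in high dimension almost all of Sanyal's spectrahedron lies in the polytope,
whatever the polytope is. The orthant does not give the worst case, although every
$P^{(i)}$ is a linear section of a derivative cone of an orthant.

To go beyond $i = o(d)$ we need a more tractable description of $P^{(i)}$. For
$\x \notin P$ put
\[
    \beta(\x) \ = \ \inf \Bigl\{\, \sum_{j=1}^d \frac{s}{s + \ell_j(\x)} \ : \
    s > -\min_j \ell_j(\x) \Bigr\}.
\]
This single number nearly determines the order at which $\x$ enters the chain.

\begin{thm}\label{thm:barrier}
    For $\x \notin P$ and $1 \le i \le d-2$,
    \[
        \beta(\x) \le i+1 \quad\Longrightarrow\quad \x \in P^{(i)}
        \quad\Longrightarrow\quad \beta(\x) \le (1+\sqrt{i}\,)^2 .
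    \]
    For every $i$, both constants are best possible among those independent of $P$.
\end{thm}

The first implication is essentially known. It comes from the barrier method of
Batson, Spielman and Srivastava~\cite{bss}, in the form given by Marcus, Spielman
and Srivastava~\cite{mss}; see also~\cite[Thm.~1.4 and Prop.~3.1]{ravi}. Such bounds
are known to be asymptotically tight in the limit described by free probability.
Our contribution is the second implication, which holds in every degree and for
every configuration of roots. We use it for part~(b) of the next theorem, where
$I_\nu$ and $K_\nu$ are the modified Bessel functions.

\begin{thm}\label{thm:orthant}
    The derivative cones of the orthant satisfy the following.
    \begin{enumerate}
    \item[(a)] For $n \ge 3$ we have
        $\displaystyle \rho_1(n,n) = 1 + n\int_0^\infty I_1(t)\,\bigl(tK_1(t)\bigr)^{n-1} \dd t$.
    \item[(b)] If $n \to \infty$ and $i/n \to \alpha \in (0,1)$, then
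        $\displaystyle \rho_i(n,n)^{1/n} \to \max_{t > 0}\ tK_1(t)\,e^{t\sqrt{\alpha}}$.
    \end{enumerate}
\end{thm}

\begin{example}\label{ex:simplex}
    The first relaxation of an equilateral triangle is its circumscribed disc. For
    the tetrahedron of~\cite{sanyal}, of volume $8/3$, it is the elliptope, of
    volume $\pi^2/2$. Hence
    \[
        \rho_1(3,3) = \frac{4\pi}{3\sqrt3} \approx 2.418
        \qquad\text{and}\qquad
        \rho_1(4,4) = \frac{3\pi^2}{16} \approx 1.851 .
    \]
    For the $4$-simplex, Theorem~\ref{thm:orthant} leads to the Bessel moments of
    the three-loop sunrise diagram in quantum field theory, and we obtain
    \[
        \rho_1(5,5) = \frac{4\pi^2}{1125}\Bigl(\frac{7}{C} - 160\,C\Bigr) \approx 1.654,
        \qquad
        C = \frac{\Gamma(\frac1{15})\Gamma(\frac2{15})\Gamma(\frac4{15})\Gamma(\frac8{15})}{240\sqrt5\,\pi^2}.
    \]
    By Corollary~\ref{cor:main}, the sequence behaves like $1 + 1/\log n$ for large
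    $n$. \hfill $\diamond$
\end{example}

Comparing relaxations by volume goes back to Lee and Morris~\cite{lm};
see~\cite{add} for elliptopes and cut polytopes. We know of no such study for
derivative cones. An elementary symmetrization argument gives $\log\rho_i \le
(1+o(1))\,in/d$, see~\eqref{eqn:easy} below. Theorem~\ref{thm:main} shows that this
is asymptotically sharp only when $d$ is much larger than $n\sqrt{\log(d/i)}$. For
smaller $d$ we use that no facet carries much of the cone volume seen from the
centroid, an idea familiar from the work of Henk and Linke~\cite{hl}.
Section~\ref{sec:roots} contains the estimates on roots and the proof of
Theorem~\ref{thm:barrier}. The volumes are treated in Section~\ref{sec:vol}.

\section{Proofs via barrier functions}\label{sec:roots}

Let $f$ be a nonconstant real-rooted polynomial with positive leading coefficient,
roots $r_j$, and largest root $\lambda(f)$. On the interval $(\lambda(f),\infty)$
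the function
\[
    w_f(t) \ = \ \frac{f(t)}{f'(t)} \ = \ \Bigl(\sum_j \frac{1}{t - r_j}\Bigr)^{-1}
\]
is positive, increasing and concave. We recall the basic step of the barrier method
with its proof; cf.~\cite[Prop.~3.1]{ravi}.

\begin{lem}\label{lem:step}
    Let $\deg f \ge 2$, $b > \lambda(f)$ and $0 < \delta \le w_f(b)$. Then
    $b - \delta > \lambda(f) \ge \lambda(f')$ and $w_{f'}(b-\delta) \ge \delta$.
\end{lem}

\begin{proof}
    The first claim follows from $w_f(b) < b - \lambda(f)$. Put $a = b-\delta$.
    Concavity and the identity $w_f' = 1 - w_f/w_{f'}$ give
    $\delta \le w_f(b) \le w_f(a) + \delta - \delta\, w_f(a)/w_{f'}(a)$, which is
    the second claim.
\end{proof}

Iterating the lemma with $\delta = w_f(b)$ shows that, for $\deg f \ge i+2$,
\begin{equation}\label{eqn:barrier}
    \lambda(f^{(i)}) \ \le \ b - (i+1)\,w_f(b) \qquad\text{for all } b > \lambda(f).
\end{equation}
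For the converse we compare $f$ with functions of the form $(t-r)e^{St}$.

\begin{lem}\label{lem:converse}
    Let $\deg f > i \ge 1$ and $\lambda(f^{(i)}) \le 0 < \lambda(f)$. Then there is
    an $s > \lambda(f)$ such that $s f'(s)/f(s) \le (1+\sqrt i\,)^2$.
\end{lem}

\begin{proof}
    Write $\lambda = \lambda(f)$ and $f(t) = (t-\lambda)h(t)$. Suppose first that
    $\lambda(f') \le 0$. By interlacing, $h$ has no positive root. For $0 < t <
    \lambda$, the inequality $f'(t) > 0$ reads $h'(t)/h(t) < 1/(\lambda-t)$. Since
    $h'/h$ is decreasing, $h'(2\lambda)/h(2\lambda) \le 1/\lambda$. Hence
    $s = 2\lambda$ satisfies $sf'(s)/f(s) \le 4$. This covers the case $i=1$.

    Now let $\lambda(f') > 0$, so that $i \ge 2$. Put $R = (1+\sqrt i\,)^2$ and
    $R_1 = (1+\sqrt{i-1}\,)^2$. Then $R_1 \ge 4$ and $R - R_1 > 1$. By induction
    there is a $t_0 > \lambda(f')$ with $w_{f'}(t_0) \ge t_0/R_1$.

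    We may assume that $t_0 > \lambda$. Otherwise $\lambda$ is a simple root of $f$,
    and
    \[
        w_{f'}'(\lambda) \ = \ 1 - \frac{3\,h(\lambda)h''(\lambda)}{4\,h'(\lambda)^2}
        \ > \ \frac14 \ \ge \ \frac1{R_1},
    \]
    because $hh'' < h'^2$ to the right of the roots of $h$. By concavity,
    $w_{f'}(t) - t/R_1$ is then increasing from $t_0$ up to a point slightly beyond
    $\lambda$, and we replace $t_0$ by that point.

    Rescale the variable so that $t_0 = 1$. Let $u_j = 1/(1-r_j) > 0$ and
    \[
        U = \sum_j u_j, \qquad b = \Bigl(\sum_j u_j^2\Bigr)^{1/2}, \qquad
        S = U - b > 0, \qquad r = 1 - \frac1b .
    \]
    Then $f'(1)/f(1) = U$ and $f''(1)/f'(1) = U - b^2/U \le R_1$. If $U \le R$, we
    take $s=1$. Otherwise $b^2 \ge U(U-R_1) > U$, that is, $rb^2 > S$. Hence $r > 0$,
    and $s = r + \sqrt{r/S}$ is larger than $1$. With $\delta = s-1$ we get from
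    $u_j \le b$ that
    \[
        \frac{f'(s)}{f(s)} \ = \ U - \sum_j \frac{\delta u_j^2}{1+\delta u_j}
        \ \le \ U - \frac{\delta b^2}{1+\delta b} \ = \ S + \frac1{s-r}.
    \]
    Therefore $sf'(s)/f(s) \le (1+\sqrt{rS}\,)^2$, and it remains to show that
    $rS \le i$. We may assume $rS > 1$. The numbers $v = 1/b + 1/S$ and
    $r_1 = r - 1/S$ are then positive with sum $1$, and
    \[
        R_1 \ \ge \ U - \frac{b^2}{U} \ = \ S + \frac1v
        \ = \ (v + r_1)\Bigl(S + \frac1v\Bigr) \ \ge \ \bigl(1 + \sqrt{r_1S}\,\bigr)^2 .
    \]
    Thus $rS - 1 = r_1S \le i-1$.
\end{proof}

For $\y \in \R^d$ let $f_\y(t) = \prod_j (t+y_j)$, and write $\ell(\x) =
(\ell_1(\x),\dots,\ell_d(\x))$. The order $i$ being understood, we define the
\emph{gap}
\[
    g(\y) \ = \ \lambda(f_\y) - \lambda(f_\y^{(i)}) \ \ge \ 0 .
\]
It does not change when a multiple of $\1 = (1,\dots,1)$ is added to $\y$, and
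\begin{equation}\label{eqn:member}
    \x \in P^{(i)} \quad\Longleftrightarrow\quad \min_j \ell_j(\x) + g(\ell(\x)) \ge 0 .
\end{equation}
The Leibniz rule gives $g(0,a,\dots,a) = ia/d$ for $a \ge 0$.

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
    For $f = f_{\ell(\x)}$ we have $\lambda(f) > 0$, and $\beta(\x)$ is the infimum
    of $s/w_f(s)$ over $s > \lambda(f)$. This function tends to $\infty$ and to $d$
    at the two ends of the interval. So the infimum is attained if it is at most
    $i+1$. The two implications now follow from~\eqref{eqn:barrier} and
    Lemma~\ref{lem:converse}.

    For optimality let $P = \R^d_{\ge0}$ and $\e = \1$. A point with $i+1$
    coordinates $-\eps$ and all others $1/\eps$ is not in $P^{(i)}$. Taking $s=1$
    shows that it has $\beta \le i+1+o(1)$ as $\eps \to 0$. The point
    $(-1,a,\dots,a)$ with $a = (d-i)/i$ lies in $P^{(i)}$ by~\eqref{eqn:member}. As
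    $d \to \infty$, its value of $\beta$ tends to
    $\min_{s>1} \bigl(\frac{s}{s-1} + is\bigr) = (1+\sqrt i\,)^2$.
\end{proof}

For bounded $i$, the two bounds of Theorem~\ref{thm:barrier} differ by a constant
factor. Theorem~\ref{thm:main} therefore needs estimates in which the largest root
is treated separately. Part~(b) below is a variant of Darroch's
rule~\cite{darroch} for the mode of a sum of Bernoulli variables.

\begin{lem}\label{lem:gap}
    Let $\y \in \R^d_{\ge0}$ with $y_J = 0$. For $b > -\min_{j \ne J} y_j$ put
    $F_\y(b) = \sum_{j \ne J} 1/(y_j+b)$.
    \begin{enumerate}
    \item[(a)] We have $g(\y) \le \frac{i}{d(d-1)} \sum_j y_j$.
    \item[(b)] If $0 < \gamma \le g(\y)$, then $\gamma F_\y(\gamma) \le i$.
    \item[(c)] If $0 < \delta \le 1/F_\y(b)$, then
        $g(\y) \ge \min\{ i\delta,\ (i-1)\delta - b \}$.
    \end{enumerate}
\end{lem}

\begin{proof}
    Assume $J=1$ and let $\Lambda$ be the $i$-th derivative cone of $\R^d_{\ge0}$ in
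    direction $\1$. It is convex and symmetric, and it contains the orthant and the
    point $\y - g(\y)\1$. The elementary symmetric function $E_k$ of degree
    $k = d-i$ is nonnegative on $\Lambda$.

    (a) Let $a$ be the mean of $y_2,\dots,y_d$. Averaging over permutations shows
    that $(0,a,\dots,a) - g(\y)\1$ lies in $\Lambda$. Hence $g(\y) \le ia/d$.

    (b) For every $\z = (z_2,\dots,z_d)$ with $z_j > y_j$ we have
    $(-\gamma,\z) \in \Lambda$, and so $E_k(\z) \ge \gamma E_{k-1}(\z)$. Let $\z^j$
    be $\z$ with $z_j$ deleted. Letting $z_j \to \infty$ gives
    $E_{k-1}(\z^j) \ge \gamma E_{k-2}(\z^j)$. Thus
    \[
        E_{k-1}(\z) \ = \ E_{k-1}(\z^j) + z_jE_{k-2}(\z^j)
        \ \le \ \frac{\gamma+z_j}{\gamma}\, E_{k-1}(\z^j).
    \]
    Since $\sum_j E_{k-1}(\z^j) = iE_{k-1}(\z) > 0$, we get
    $\sum_j \gamma/(\gamma+z_j) \le i$. Now let $z_j \to y_j$.

    (c) Write $f_\y(t) = t\,h(t)$, so that $w_h(b) \ge \delta$. By
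    Lemma~\ref{lem:step} and monotonicity, we have
    $h^{(i-1)}(t) \ge \delta h^{(i)}(t) > 0$ for all $t \ge b - (i-1)\delta$. For
    these $t$,
    \[
        f_\y^{(i)}(t) \ = \ t\,h^{(i)}(t) + i\,h^{(i-1)}(t) \ \ge \ (t+i\delta)\,h^{(i)}(t),
    \]
    which is positive if also $t > -i\delta$.
\end{proof}

\section{Proofs via exponential measures}\label{sec:vol}

In this section the forms $\ell_j$ may be redundant or repeated, and $\rho_i$ denotes
the volume ratio of the given system. Let $X$ be a random point of $P$ with density
proportional to $e^{-T}$, and put
\[
    Z \ = \ \min_j \ell_j(X), \qquad Y \ = \ \ell(X) - Z\1 .
\]

\begin{lem}\label{lem:vol}
    The variable $Z$ is exponential with rate $d$ and independent of $Y$. Moreover,
    $\rho_i = \E\, e^{d\,g(Y)}$.
\end{lem}

\begin{proof}
    By homogeneity, $\rho_i$ is the ratio of the integrals of $e^{-T}$ over $P^{(i)}$
    and over $P$. Write $\x = \z + s\e$ with $T(\z) = 0$, so that $T(\x) = d\,s$. The
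    vector $Y$ depends only on $\z$. For fixed $\z$ put $s_0 = -\min_j \ell_j(\z)$.
    Then $\x \in P$ means $s \ge s_0$, and $Z = s - s_0$. By~\eqref{eqn:member},
    $\x \in P^{(i)}$ means $s \ge s_0 - g(\ell(\z))$. Integrating over $s$ first gives
    both claims.
\end{proof}

Homogeneity also gives $\E\, e^{aT(X)} = (1-a)^{-n}$ for $a<1$. By
Lemma~\ref{lem:gap}(a), therefore,
\begin{equation}\label{eqn:easy}
    \E\, e^{q\,d\,g(Y)} \ \le \ \Bigl(1 - \frac{qi}{d-1}\Bigr)^{-n}
    \qquad\text{for } 0 < q < \frac{d-1}{i}.
\end{equation}

We abbreviate
\[
    L \ = \ \log(d/i), \qquad N \ = \ \frac{(d + n\sqrt L\,)^2}{n} \ \ge \ 4d\sqrt L .
\]
Theorem~\ref{thm:main} asserts that $\log\rho_i(n,d) \sim id/N$. In view of
Lemma~\ref{lem:gap}, the upper bound requires that a truncated version of
$\sum_j 1/\ell_j(X)$ is very rarely much below $N$. The next lemma estimates one
term of this sum. The quantity $\theta$ will play the role of the cone volume of a
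facet. Put $\sigma = i/d = e^{-L}$ and $\eta = L^{-1/8}$.

\begin{lem}\label{lem:onedim}
    Let $\psi$ be a log-concave probability density on $[0,\infty)$ with mean $\mu$.
    For $0 \le \tau \le \eta\sigma$ put
    \[
        G = \int_0^\infty \frac{\psi(y)}{y+\sigma} \dd y, \qquad
        \theta = \mu\,\psi(0) + \tau\int_0^\mu \frac{(\mu-y)\,\psi(y)}{(y+\sigma)^2} \dd y .
    \]
    Then $\sqrt{(\mu + L^{-2})\,G} \ge (1-o(1))(1 + \theta\sqrt L\,)$ as
    $L \to \infty$, uniformly in $\psi$ and $\tau$.
\end{lem}

\begin{proof}
    Let $\Psi(z) = \int_z^\infty \psi$. For $0 \le y \le z$ and $u \ge 0$,
    log-concavity gives $\psi(z)\psi(y+u) \ge \psi(y)\psi(z+u)$. Integrating over $u$
    yields
    \begin{equation}\label{eqn:hazard}
        \psi(z) \ \ge \ \psi(y)\Psi(z) \qquad\text{for } 0 \le y \le z .
    \end{equation}
    A second integration, over $z \ge y$, yields $(\mu-y)\psi(y) \le 1$. It follows
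    that $\theta \le 1+\eta$. It also follows that $\psi \le 2/\mu$ on $[0,\mu/2]$,
    and so $\Psi \ge 1-2/L$ on $[0,\mu/L]$.

    Let $A = (\mu+L^{-2})G$. By Jensen's inequality,
    $A \ge (\mu+L^{-2})/(\mu+\sigma) \ge 1$. We claim that also
    \begin{equation}\label{eqn:A}
        A \ \ge \ (1-o(1))\,\theta L .
    \end{equation}
    If $\mu \le L^{-4}$, the previous bound gives $A \ge L^2/2$, which suffices.
    Otherwise $L^{-5} \le \mu/L$. Let $m$ be the supremum of $\psi$ on $[0,L\sigma]$.
    By~\eqref{eqn:hazard},
    \[
        G \ \ge \ \Bigl(1-\frac2L\Bigr)\, m \int_{L\sigma}^{L^{-5}} \frac{\dd y}{y+\sigma}
        \ = \ (1-o(1))\,mL .
    \]
    Splitting the integral in $\theta$ at $L\sigma$, we find
    \[
        \frac\theta\mu \ \le \ m + \frac{\tau m}{\sigma} + \frac{\tau G}{L\sigma}
        \ \le \ (1+o(1))\,\frac GL ,
    \]
    which proves~\eqref{eqn:A}.

    If $\theta \le L^{-3/4}$, the lemma follows from $A \ge 1$. If not, then
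    $1 + \theta\sqrt L \le (L^{-1/8} + \sqrt{1+\eta}\,)\sqrt{\theta L}$, and it
    follows from~\eqref{eqn:A}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, upper bound]
    If $d \ge nL$, then $id/N \sim in/d$ and~\eqref{eqn:easy} with $q=1$ suffices. So
    let $n \le d \le nL$. Then $N/d = (\sqrt{d/n} + \sqrt{nL/d}\,)^2 \le 4L$.

    Consider the convex function $W = \sum_j 1/(\ell_j+\sigma)$ on $P$. For
    $0 \le \tau \le \eta\sigma$ let $\varphi$ be the probability density on $P$
    proportional to $e^{-T-\tau W}$, and write $\E_\tau$ for its expectation. We first
    show that
    \begin{equation}\label{eqn:mean}
        \E_\tau W \ \ge \ (1-\eps)N
    \end{equation}
    for some $\eps = o(1)$ that depends only on $L$.

    Under $\varphi$, the form $\ell_j$ has the density
    $\psi_j(y) = \|\ell_j\|^{-1}\int_{P \cap \{\ell_j = y\}} \varphi$. It is
    log-concave, because marginals of log-concave functions are
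    log-concave~\cite{prekopa}. Let $\mu_j, G_j, \theta_j$ be the quantities attached
    to $\psi_j$ in Lemma~\ref{lem:onedim}, so that $\E_\tau W = \sum_j G_j$. Let
    $\mathcal F \subseteq [d]$ contain one index for each facet of $P$. For
    $\mathbf c \in \R^n$, the divergence theorem for the exponentially decaying vector
    field $(\x-\mathbf c)\varphi(\x)$ on $P$ gives
    \[
        n \ = \ \sum_{j=1}^d \E_\tau\Bigl[\Bigl(1 - \frac{\tau}{(\ell_j+\sigma)^2}\Bigr)
        \bigl(\ell_j - \ell_j(\mathbf c)\bigr)\Bigr]
        \ + \ \sum_{j \in \mathcal F} \ell_j(\mathbf c)\,\psi_j(0).
    \]
    We apply this to the centroid of $\varphi$, where $\ell_j(\mathbf c) = \mu_j$, and
    to $\mathbf c = 0$. This gives, respectively,
    \[
        \sum_j \theta_j \ \ge \ n \qquad\text{and}\qquad
        \sum_j \mu_j \ \le \ n + \tau\,\E_\tau W .
    \]
    In proving~\eqref{eqn:mean} we may assume $\E_\tau W \le N$. Then
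    $\tau\,\E_\tau W \le 4nL^2e^{-L}$, and $dL^{-2} \le n/L$. Hence
    $\sum_j (\mu_j + L^{-2}) \le (1+o(1))n$. By the Cauchy--Schwarz inequality and
    Lemma~\ref{lem:onedim},
    \[
        (1+o(1))\,n\,\E_\tau W \ \ge \ \Bigl(\sum_j \sqrt{(\mu_j+L^{-2})\,G_j}\Bigr)^2
        \ \ge \ (1-o(1))\,(d + n\sqrt L\,)^2 .
    \]
    This is~\eqref{eqn:mean}.

    The derivative of $\log \E\, e^{-\tau W(X)}$ with respect to $\tau$ is
    $-\E_\tau W$. Hence $\E\, e^{-\eta\sigma W(X)} \le e^{-(1-\eps)\eta\sigma N}$. By
    Markov's inequality, the event $\mathcal B = \{W(X) \le (1-\eps-\eta)N\}$ has
    probability at most
    \[
        e^{-\eta^2\sigma N} \ \le \ e^{-4iL^{1/4}} .
    \]
    Suppose that $\mathcal B$ does not occur and that $g(Y) > 0$. For
    $\gamma = \min\{g(Y),\sigma\}$ we have
    \[
        F_Y(\gamma) \ \ge \ W(X) - 1/\sigma \ \ge \ (1-o(1))N,
    \]
    since $1/\sigma \le d = o(N)$. Lemma~\ref{lem:gap}(b) gives
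    $\gamma \le (1+o(1))\,i/N$. This is less than $\sigma$, so $g(Y) = \gamma$.

    On $\mathcal B$ we use the Cauchy--Schwarz inequality together with
    $\E\, e^{2d\,g(Y)} \le e^{4i}$, which holds for large $L$ by~\eqref{eqn:easy}.
    Altogether, Lemma~\ref{lem:vol} yields
    \[
        \rho_i \ \le \ e^{(1+o(1))\,id/N} + e^{2i - 2iL^{1/4}} .
    \]
    The last term is $o(1/L)$, while $id/N \ge 1/(4L)$. Thus
    $\log\rho_i \le (1+o(1))\,id/N$.
\end{proof}

The proof suggests what an extremal cone looks like: about $n$ of the forms should
be exponentially distributed, and the others should be nearly constant.

\begin{proof}[Proof of Theorem~\ref{thm:main}, lower bound]
    We begin with a redundant presentation of $\R^n_{\ge0}$, with $\e = \1$. Let
    $a = L^{-1/2}$ and let $\bar x$ be the mean of $x_5,\dots,x_n$. Put
    \[
        \ell_j = x_j \quad (j \le n), \qquad\qquad
        \ell_j = (1-a)x_1 + a\bar x \quad (n < j \le d).
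    \]
    Then $T = \sum_{j \le n} c_jx_j$ with $\sum_j c_j = d$, and $c_5,\dots,c_n$ are all
    equal to $c = 1 + a(d-n)/(n-4)$. We note that $nc = O(d)$ and
    \begin{equation}\label{eqn:N}
        (n-4)\,cL + (d-n)\,\frac ca \ = \ (n-4)\,c^2L \ = \ (1+o(1))\,N .
    \end{equation}
    The coordinates of $X$ are independent exponential variables with rates $c_j$, and
    $Z = X_J$ is the smallest of them. We condition on $J$; the estimates below are
    uniform in $J$. By lack of memory, the $Y_j$ with $j \in [n] \setminus \{J\}$ are
    again independent exponential variables with rates $c_j$. For $j > n$ we have
    $Y_j \ge a\bar Y$, where $\bar Y$ is the mean of $Y_5,\dots,Y_n$. By the law of
    large numbers, $c\bar Y \to 1$ in probability.

    Fix $0 < \eps < \frac14$ and let $v = \eps i/N$. An exponential variable $\xi$ with
    rate $r$ satisfies
    \[
        \E\,\frac1{\xi+v} \ \le \ r + r\log\Bigl(1+\frac1{rv}\Bigr)
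        \qquad\text{and}\qquad
        \E\,\frac1{(\xi+v)^2} \ \le \ \frac rv .
    \]
    For $r = c$ the first bound is at most $(1+o(1))\,cL$, because
    $1/(cv) = O(Ld/i)$. For the four remaining coordinates it is at most
    $d + d\log(1+N/(\eps d)) = o(N)$. The terms of $F_Y(v)$ with $j \le n$ have total
    variance at most $d/v = o(N^2)$. The terms with $j > n$ add up to at most
    $(d-n)/(a\bar Y)$. By Chebyshev's inequality and~\eqref{eqn:N},
    \[
        F_Y(v) \ \le \ (1+\eps)N \qquad\text{with probability } 1-o(1).
    \]

    We deduce that $g(Y) \ge (1-3\eps)\,i/N$ with probability $1-o(1)$. Passing to
    subsequences, we may assume that $i \to \infty$ or that $i$ is constant. In the
    first case, apply Lemma~\ref{lem:gap}(c) with $b = v$ and $1/\delta = (1+\eps)N$.
    In the second case, note that $N\min_{j \ne J} Y_j \to \infty$ in probability.
    Indeed, the minimum over $j \in [n] \setminus \{J\}$ is exponential with rate at
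    most $d = o(N)$, and $Na/c \to \infty$. Since $v = O(1/N)$, it follows that
    $F_Y(-1/N) \le (1+2\eps)N$ with probability $1-o(1)$. Now apply
    Lemma~\ref{lem:gap}(c) with $b = -1/N$ and $1/\delta = (1+2\eps)N$.

    As $g \ge 0$ and $\eps$ was arbitrary, Lemma~\ref{lem:vol} and Jensen's inequality
    give
    \[
        \log\rho_i \ \ge \ d\,\E\, g(Y) \ \ge \ (1-o(1))\,id/N .
    \]

    It remains to make the presentation irredundant, for fixed $n$, $d$ and $i$. Let
    $\Delta$ be the triangle spanned by the second, third and fourth unit vectors.
    Choose linear forms $u_{n+1},\dots,u_d$ in $x_2,x_3,x_4$ with $u_j(\1) = 1$ that
    vanish on distinct tangents of a small circle around the barycenter of $\Delta$.
    For $j > n$ replace $\ell_j$ by $(1-\zeta)\ell_j + \zeta u_j$, where $\zeta > 0$ is
    small. For $j > n$, a point of $\Delta$ just beyond the $j$-th point of tangency
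    violates only the $j$-th inequality. For $j \le n$, the same holds for the point
    with $x_j = -a/2$ and all other coordinates $1$. So the new cone has $d$ facets.

    Let $\zeta \to 0$. By~\eqref{eqn:member}, continuity of $g$ and Fatou's lemma, the
    lower limit of $\int_{P^{(i)}} e^{-T}$ is at least its value at $\zeta = 0$. Since
    the new cone lies in the orthant, the upper limit of $\int_P e^{-T}$ is at most its
    value at $\zeta = 0$. Hence $\rho_i(n,d)$ is at least the ratio of the redundant
    system.
\end{proof}

For the orthant we use two identities, valid for $t,u,s > 0$:
\[
    \int_0^\infty e^{-y - t^2/(4y)} \dd y \ = \ tK_1(t), \qquad
    \int_0^\infty u\,I_1(ut)\,e^{-st^2/4} \dd t \ = \ e^{u^2/s} - 1 .
\]
The first is a standard integral representation of $K_1$. The second follows by
integrating the power series of $I_1$ term by term. If $\xi_1,\dots,\xi_m$ are
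independent exponential variables with rate $1$ and $H_m = (\sum_j 1/\xi_j)^{-1}$,
they combine to
\begin{equation}\label{eqn:bessel}
    \E\, e^{u^2H_m} \ = \ 1 + \int_0^\infty u\,I_1(ut)\,\bigl(tK_1(t)\bigr)^m \dd t .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:orthant}]
    (a) By interlacing, a point of $P^{(1)}$ has at most one negative coordinate. If
    $x_n < 0 < x_1,\dots,x_{n-1}$, then $\x \in P^{(1)}$ if and only if
    $f_\x'(0) \ge 0$, that is, $-x_n \le (\sum_{j<n} 1/x_j)^{-1}$. Integrating $e^{-T}$
    over the orthant and over the $n$ caps of this form gives
    $\rho_1 = 1 + n\,(\E\, e^{H_{n-1}} - 1)$. Now apply~\eqref{eqn:bessel}.

    (b) For any $P$, let $w = w_{f_Y}$ and $H = (\sum_j 1/\ell_j(X))^{-1} = w(Z)$. We
    claim that
    \begin{equation}\label{eqn:twosided}
        \frac{1}{i+1}\,\E\, e^{\,i\,d\,H} \ \le \ \rho_i \ \le \ \E\, e^{(1+\sqrt i)^2 d\,H}.
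    \end{equation}
    By Lemma~\ref{lem:vol}, for every $R > 0$,
    \[
        \E\,[\,e^{R\,d\,H} \mid Y\,] \ = \ d\int_0^\infty e^{d\,(Rw(z)-z)} \dd z .
    \]
    By~\eqref{eqn:barrier} we have $(i+1)w(z) - z \le g(Y)$, and hence
    $iw(z) - z \le g(Y) - z/(i+1)$. This gives the left inequality. For the right one
    let $R = (1+\sqrt i\,)^2$. If $g(Y) > 0$, Lemma~\ref{lem:converse} applied to
    $f_Y(t - g(Y))$ yields a $v > 0$ with $Rw(v) - v \ge g(Y)$. As $w$ is increasing,
    the range $z \ge v$ alone contributes at least $e^{d\,g(Y)}$ to the conditional
    expectation. If $g(Y) = 0$, the conditional expectation is at least $1$. This
    proves~\eqref{eqn:twosided}.

    For the orthant, both expectations in~\eqref{eqn:twosided} are given
    by~\eqref{eqn:bessel} with $m = n$ and $u = (\sqrt\alpha + o(1))\,n$. We have
    $I_1(z) \le e^z$, and $I_1(z) = e^{z-o(z)}$ as $z \to \infty$. The function
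    $tK_1(t)$ is $1 + o(t)$ at $0$ and $e^{-t+o(t)}$ at infinity. So the maximum in~(b)
    is attained and exceeds $1$. By Laplace's method, the $n$-th roots of both sides
    of~\eqref{eqn:twosided} tend to this maximum.
\end{proof}

Let us derive the value in Example~\ref{ex:simplex}, using the usual recurrence for
Bessel moments; cf.~\cite{bs}. Define $Q_j(t)$ by
\[
    (I_0 - z\,tI_1)(K_0 + z\,tK_1)^{n-1} \ = \ \sum_{j=0}^n \binom nj Q_j\, z^j ,
\]
and let $M_j(k) = \int_0^\infty t^{k-1}Q_j(t) \dd t$. Bessel's equation gives
$tQ_j' = -(n-j)Q_{j+1} - jt^2Q_{j-1}$. Integrating by parts, we get for $k > 0$
\[
    k\,M_j(k) \ = \ (n-j)\,M_{j+1}(k) + j\,M_{j-1}(k+2).
\]
Since $Q_{n-1}(0^+) = 1/n$ and $Q_n = -tI_1\,(tK_1)^{n-1}$, integrating $Q_{n-1}'$
turns Theorem~\ref{thm:orthant}(a) into $\rho_1(n,n) = n(n-1)M_{n-2}(2)$. For $n=5$
the recurrence reduces this to $\frac83 M_0(2) - 14M_0(4)$. The stated value now
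follows from the evaluations
\[
    \int_0^\infty t\,I_0K_0^4 \dd t = \pi^2C, \qquad
    \int_0^\infty t^3I_0K_0^4 \dd t = \frac{4\pi^2}{225}\Bigl(13\,C - \frac1{10\,C}\Bigr),
\]
which were found by Bailey, Borwein, Broadhurst and Glasser~\cite{bbbg}; see
Zhou~\cite{zhou} for proofs.

Two questions remain open. When $i$, $n$ and $d$ are all proportional,
\eqref{eqn:twosided} still holds for every cone, but we have computed the growth
rate only for $d=n$. We also do not know whether the triangle has the largest ratio
$\rho_1$ among all polytopes. By Corollary~\ref{cor:main}, any polytope with a larger
ratio has bounded dimension.

\end{document}
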